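\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,cite}
\usepackage{algorithm}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\Mix}{\mathsf{Mix}}
\newcommand{\Refresh}{\mathsf{Refresh}}
\newcommand{\Funnel}{\mathsf{Funnel}}

\title{\bf Order-Optimal Link Weights for Flooding Time Synchronization on Grids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The broadcast time synchronization algorithm of Stankovi\'c, Stankovi\'c and Johansson leaves a finite offset error at every node. This paper determines how small that error can be made on a grid by choosing fixed nonnegative link weights. The algorithm is taken in its flooding form, with one reference node in a corner, convergent drift correction, and delay compensation held at a nominal value. The persistent link errors have zero mean and a covariance matrix bounded above and below by positive multiples of the identity. It is proved that on the square grid of side $N$ the best worst-node mean square limiting error is of exact order $\log^3N$, whereas the centralized linear estimator attains $\log N$. On grids of dimension three or more, weights are constructed for which the error is bounded independently of $N$. The lower bound holds for all nonnegative weights, including those with directed cycles, and extends to other planar lattice networks. Equivalently, among nearest-neighbor Markov chains on the square grid absorbed at a corner, the least possible expected number of intersections of two independent copies, started from the worst node, is of order $\log^3N$.
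\end{abstract}

\section{Introduction}

In a large sensor network, time reaches most nodes over many hops, and each hop adds an error. Consensus-based synchronization \cite{scfi,tian} lets a node combine several neighbors, so that some of these errors cancel. Errors that change from packet to packet can also be averaged over time. An unknown constant link delay cannot \cite{fgk}, and its effect has to be reduced by averaging over routes.

Stankovi\'c, Stankovi\'c and Johansson \cite{ssj} proposed a broadcast algorithm whose corrected offsets converge to finite random variables. Its offset recursion depends only on the first pair of time stamps on each link, so even the jitter and the reading noise act as persistent errors. The recursion has free link weights $\gamma_{ij}$, which are used in \cite{ssj} to express confidence in particular clocks and to obtain a flooding scheme. This suggests a question: \emph{how does the limiting offset error grow with the network when the weights are chosen as well as possible?}

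The natural benchmark is the best linear unbiased estimator. Its variance is an effective resistance \cite{kees,giku,bahe}, of order $\log N$ on a square grid of side $N$ and bounded on a cubic grid. Distributed methods attain it when both ends of a link share the measurement made on that link. In the broadcast scheme only the receiver has it. Barooah, Hespanha and Swami \cite{bhs} computed the limiting covariance under asymmetric communication and showed that it is in general suboptimal; see also \cite{mallada} for limiting offsets under constant errors. To our knowledge, the order of the loss under the best weights has not been determined.

The closest scaling results concern layered averaging with translation-invariant weights. After $N$ layers, Hammersley's harness \cite{hamm} has variance of order $N^{1/2}$ in total dimension two and $\log N$ in dimension three. It is bounded only from dimension four on, and the same threshold appears in Gaussian broadcasting on grids \cite{jimo}. Weight design and directed lattices have also been studied for convergence speed \cite{haba} and for disturbances that are white in time \cite{xbk,lfj,lin}. These criteria differ from the one considered here.

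We answer the question on grids, for the flooding scheme with fixed delay compensation and link errors that are comparable to uncorrelated ones. First, we construct a hierarchical pattern of weights with worst-node mean square error $O(\log^3N)$ in dimension two and $O(1)$ in every higher dimension. Second, we prove that in a planar lattice network of radius $N$ all nonnegative weights give an error of order at least $\log^3N$. The price of this broadcast recursion is therefore a factor of order $\log^2N$ on the square grid and a constant factor on the cubic grid.

Both proofs concern the Markov chain that traces a node's time back to the reference. Random paths with few intersections are known from P\'olya's urn \cite{lepe} and from the unpredictable paths of Benjamini, Pemantle and Peres \cite{bpp}. The former are adapted to one starting point, and the latter carry memory. A system of weights defines a single chain, without memory, that has to serve all starting points. Our construction uses urn steps as its elementary moves. The principle that a Markov chain pays for branching at every scale is familiar from Markov convexity \cite{lnp}. Our lower bound obtains this payment from the crossing lemma \cite{acns,leighton}, whose connection with flows appears in \cite{blr}, and from a symmetry of loop-erased paths inspired by Lyons, Peres and Schramm \cite{lps}.

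\section{Synchronization Algorithm and Link Weights}

\subsection{Time and Network Models}

We use the model of \cite{ssj}. Node $i$ of a finite directed network reads the local time $\tau_i(t)=\alpha_it+\beta_i+\xi_i(t)$, where $\xi_i$ is measurement noise, and corrects it to $\hat a_i\tau_i+\hat b_i$. Its \emph{corrected offset} is $\hat f_i=\hat a_i\beta_i+\hat b_i$. The reference node $r$ defines absolute time, so $\alpha_r=\hat a_r=1$ and $\beta_r=\hat b_r=0$.

Node $j$ broadcasts according to its own Poisson process of rate $\mu_j$. An out-neighbor $i$ hears a broadcast with probability $p_{ij}>0$, after a delay $\bar\delta^{j,i}+\eta^{j,i}$. Here $\bar\delta^{j,i}$ is constant in time and the jitter $\eta^{j,i}$ is drawn anew for every packet. The first packet that $i$ hears from $j$ is sent at $t_0^{j,i}$, has jitter $\eta_0^{j,i}$, and arrives at $\bar t_0^{j,i}$.

The \emph{grid} $\mathcal G_N^d$, $N\ge2$, has nodes $\{0,\ldots,N\}^d$, links in both directions between nearest neighbors, and $r=0$. A \emph{planar lattice network} has distinct points of $\mathbb Z^2$ as nodes, links only between nodes at $\ell^\infty$ distance one, and a planar underlying undirected graph.

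\subsection{Offset Correction Algorithm}

Suppose that the $l$-th packet received by $i\neq r$ comes from $j$. After cancellation of the time increments, the offset recursion of \cite{ssj} reads
\begin{equation}\label{rec}
\hat b_i\leftarrow\hat b_i+l^{-\zeta}\gamma_{ij}\big[\hat a_j\tau_j(t_0^{j,i})+\hat b_j-\hat a_i\tau_i(\bar t_0^{j,i})-\hat b_i+\bar c\,\big],
\end{equation}
where $\hat a_j,\hat b_j$ are the values carried by the packet and $\frac12<\zeta\le1$. The delay compensation parameter is held at a nominal value $\bar c$. The persistent \emph{link error} is
\[
\omega_{ij}=\bar c-\bar\delta^{j,i}-\eta_0^{j,i}+\xi_j(t_0^{j,i})/\alpha_j-\xi_i(\bar t_0^{j,i})/\alpha_i .
\]

\begin{remark}
In \cite{ssj} the compensation parameters $\hat c_i$ are updated as well. In the basic version the sum $\hat b_i+\hat c_i$ is conserved, so the limit depends on the unknown initial offsets $\beta_i$. With a reference node and fixed $\bar c$, the recursion converges and this dependence disappears. Our results concern (\ref{rec}), and not the versions with adaptive compensation.
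\end{remark}

\subsection{Global Model}

The weights define a stochastic matrix $P$ by $P_{rr}=1$ and
\[
P_{ij}=\frac{\gamma_{ij}\mu_jp_{ij}}{\sum_u\gamma_{iu}\mu_up_{iu}},\qquad i\ne r .
\]
The corresponding chain steps from a receiver to one of its senders. Conversely, every such chain is realized by taking $\gamma_{ij}$ proportional to $P_{ij}/(\mu_jp_{ij})$. For $i,u\neq r$ put
\[
G(i,u)=\sum_{t\ge0}P^t(i,u),\qquad V=V(P)=\max_{i\ne r}\sum_{u\ne r}G(i,u)^2\ \ge1 .
\]
The inner sum is the expected number of pairs of times at which two independent copies of the chain, started at $i$, occupy the same node before absorption.

\subsection{Construction of the Weights}

We first define a chain on an abstract sequence of rows of sites. It is transferred to the grid in the proof of Theorem~\ref{th2}. Each step of the chain leads to the next row.

A row is divided by \emph{walls} into intervals called \emph{chambers}. In a \emph{move}, a chamber $\{1,\ldots,m\}$ gains or loses one site at its right end:
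\begin{itemize}
\item if it gains a site, $x$ goes to $x+1$ with probability $x/(m+1)$;
\item if it loses a site, $x$ goes to $x-1$ with probability $(x-1)/(m-1)$.
\end{itemize}
Otherwise $x$ keeps its position. Changes at the left end are mirror images. A move carries the uniform law on the old chamber to the uniform law on the new one, and its arcs do not cross.

Fix $K\geq1$ and powers of two $B_1\le\cdots\le B_K$ with $\sum_j1/B_j\le1/32$. Let $A_j$ be the least power of two that is at least $jB_j$. For $m\ge1$, let $J(m)$ be the largest $j\in\{1,\ldots,K\}$ such that
\[
A_j2^j\text{ divides }m,\qquad\text{or}\qquad m\text{ is a power of two and }m\ge B_j2^j,
\]
and let $J(m)=0$ if there is none. All $j\le J(m)$ then satisfy this condition, and $B_j2^j$ divides $m$ for each of them. An interval of the form $\{a2^k+1,\ldots,(a+1)2^k\}$ is called \emph{aligned}. The chain is $\Funnel(K)$ in Algorithm~\ref{alg1}.

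\begin{algorithm}
\caption{Generation of the rows}\label{alg1}
$\Refresh(m)$: perform $\Mix(1),\Mix(2),\ldots,\Mix(J(m))$, in this order.

\medskip
$\Mix(k)$: do the following simultaneously in all aligned intervals of $2^{k+1}$ sites.
\begin{enumerate}
\item Divide the interval into two chambers by a wall in the middle.
\item Move the wall one site at a time, so that the width of the left chamber goes from $2^k$ down to $1$, then up to $2^{k+1}-1$, then down to $2^k$.
\item Before each move, perform $\Refresh(m)$, where $m$ is the current width of the narrower chamber.
\end{enumerate}

$\Funnel(K)$: start with a row consisting of one chamber of $2^K$ sites. For $m=2^K,\ldots,2$, perform $\Refresh(m)$ and then shrink the row to $m-1$ sites by one move.
\end{algorithm}

The recursion terminates because $J(m)<k$ for $m\le2^k$. By the divisibility property, each interval used in a nested call lies within one chamber of the caller.

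\section{Error Analysis}

\subsection{Preliminaries}

The following assumptions are used.

\medskip
(A1) The weights are deterministic, $0\le\gamma_{ij}\le1$, and every node can be reached from $r$ along links of positive weight.

(A2) The broadcast processes, losses and jitters are mutually independent and independent of the constant delays. The jitters are bounded and identically distributed on each link. The drift estimates satisfy $\hat a_i\to1/\alpha_i$ with probability one (w.p.1).

(A3) The vector $\omega=(\omega_{ij})$ has zero mean and $\sigma_1^2I\preceq\operatorname{Cov}\omega\preceq\sigma_2^2I$, where $0<\sigma_1\le\sigma_2<\infty$.

\begin{remark}
The bound $\gamma_{ij}\le1$ does not restrict $P$. Drift convergence in the flooding scheme is the subject of \cite[Corollary~2]{ssj}, and any convergent drift algorithm may be used. Assumption (A3) covers independent link errors of comparable variances. In networks of bounded degree it also allows the receivers of one broadcast to share the sender's reading noise.
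\end{remark}

Below, $\|\cdot\|$ is the Euclidean norm, laws are row vectors, and ``dyadic'' means a power of two. The letters $c,C$ denote positive constants that may change from line to line and depend at most on the dimension. The proofs are collected in the Appendix.

\begin{theorem}\label{th1}
Under (A1) and (A2), the corrected offsets generated by (\ref{rec}) converge w.p.1 to
$f_i^*=\sum_{u\ne r}G(i,u)\sum_jP_{uj}\omega_{uj}$.
If (A3) also holds and all in-degrees are at most $d_{\max}$, then
\[
\frac{\sigma_1^2}{d_{\max}}\,V\le\max_iE\{(f_i^*)^2\}\le\sigma_2^2\,V .
\]
\end{theorem}

This formula for the limit is of the kind found in \cite{bhs}. The new problem is to minimize $V$.

\subsection{Achievable Error}

Consider $\Funnel(K)$ started with any law on any row. The \emph{cost} of a row is $\|p\|^2$, where $p$ is the law of the chain on that row. We charge it to the move that leaves the row. Since each row is visited once, the total cost from a single site $i$ is $\sum_uG(i,u)^2$.

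\begin{lemma}\label{lm1}
(a) Number the rows of $\Funnel(K)$ backwards, the last row having number $1$. If row $n$ has $m_n$ sites, then $m_n\le n\le2m_n$.

(b) $\Mix(k)$ spreads the mass of each aligned interval of $2^k$ sites uniformly over that interval. If it is entered with law $p$, its cost is at most $16k2^k\max_xp(x)$.
\end{lemma}

\begin{lemma}\label{lm2}
For every initial row and initial law, the total cost of $\Funnel(K)$ is at most $CKA_K$. For every integer $h\ge1$, the first $2^h$ rows cost at most $Ch^3A_{\min(h,K)}$.
\end{lemma}

\begin{theorem}\label{th2}
On $\mathcal G_N^d$ there are weights satisfying (A1), with no directed cycle of positive weights, such that $V\le C\log^3N$ if $d=2$ and $V\le C$ if $d\ge3$.
\end{theorem}

\begin{remark}
The exponent three has an informal explanation. A bundle of $2^j$ routes forgets the position of the chain by passing through a single site, at a cost of order $j$. If this is done once in $A2^j$ rows, the relative overhead is $j/A$. Keeping the sum over $K$ scales bounded requires $A$ of order $K^2$. Each doubling of the spread of the chain then costs $A$, and $K\approx\log_2N$ doublings are needed.
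\end{remark}

\subsection{Lower Bound for Planar Networks}

Two walks \emph{meet} if they have a common node. Planarity enters only through the following weighted form of the crossing lemma.

\begin{lemma}\label{lm3}
Let $Q$ be a finite measure on walks in a planar graph, and let $Q(a,b)$ be the mass of the walks from $a$ to $b$. Suppose that $\lambda Q(a,b)\le\nu_1(a)\nu_2(b)$ for all $a,b$, where $\lambda>0$ and $\nu_1,\nu_2$ are probability vectors. Then, for every $\theta>0$, all walks $\pi$ outside a set of $Q$-mass at most $\theta$ satisfy
\[
Q\{\pi':\pi'\text{ meets }\pi\}\ge\lambda\theta^2/81 .
\]
\end{lemma}

Fix a planar lattice network and weights satisfying (A1). Distances are measured in the $\ell^\infty$ norm. For dyadic $T$ define
\[
R_T=\frac1T\sum_{t=T}^{2T-1}P^t,\qquad S_T=\frac1{8T}\sum_{t=0}^{8T-1}P^t,\qquad G_T=\sum_{t=T}^{8T-1}P^t .
\]
Call a law \emph{$L$-remote} if it is supported at distance greater than $16L$ from $r$. Let $H(k,q,D)$ be the following statement: for every dyadic $L\ge2^k$, every $L$-remote law $\nu$ and every set of nodes $\mathcal S$,
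\[
\nu R_L(\mathcal S)\ge q\quad\Longrightarrow\quad\|\nu G_L\|^2\ge DL^2/|\mathcal S| .
\]
The Cauchy--Schwarz inequality gives $H(0,\frac12,\frac14)$. A large $D$ means that the occupation measure of the chain is far from uniform, and the next lemma shows that this property improves itself.

\begin{lemma}\label{lm4}
There is an absolute constant $C_0$ with the following property. Suppose that $H(k,q,D)$ holds, that $0<\theta<1$, and that the integer $\Delta$ satisfies $2^\Delta\ge\max\{32,\,2V,\,D\Delta,\,1/\theta\}$. Then
\[
H\big(k+4\Delta,\ q+6\theta,\ e^{-C_0/\theta}\Delta^3D^2/V\big)
\]
holds.
\end{lemma}

\begin{theorem}\label{th3}
Suppose that a planar lattice network has a node at distance at least $N\ge2$ from the reference. Then $V\ge c\log^3N$ for all weights satisfying (A1), where $c>0$ is an absolute constant.
\end{theorem}

Theorems~\ref{th1}--\ref{th3} together give the answer to our question.

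\begin{corollary}\label{cor1}
Let (A2) and (A3) hold on $\mathcal G_N^d$, and let $e_d(N)$ be the infimum of $\max_iE\{(f_i^*)^2\}$ over all weights satisfying (A1). Then
\[
c\sigma_1^2\log^3N\le e_2(N)\le C\sigma_2^2\log^3N,\qquad c\sigma_1^2\le e_d(N)\le C\sigma_2^2\quad(d\ge3).
\]
\end{corollary}

\subsection{Special Cases}

If the positive weights form a spanning tree, then $V$ is its depth, which is at least $N$. If every node weighs its neighbors equally and all rates $\mu_jp_{ij}$ are equal, then $P$ is the simple random walk. On a grid with $n$ nodes its mean return time to the corner is at least $n$. Hence $\sum_uG(i,u)\ge n-1$ for some $i$, and $V\ge n-1$ by the Cauchy--Schwarz inequality. Table~\ref{tab} compares the resulting orders.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\hline
 & $d=2$ & $d=3$\\
\hline
Equal weights and rates & $\Omega(N^2)$ & $\Omega(N^3)$\\
Best spanning tree & $\Theta(N)$ & $\Theta(N)$\\
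Homogeneous harness, $N$ infinite layers \cite{hamm} & $\Theta(N^{1/2})$ & $\Theta(\log N)$\\
Best weights (Corollary~\ref{cor1}) & $\Theta(\log^3N)$ & $\Theta(1)$\\
Best linear unbiased estimator \cite{kees,giku,bahe} & $\Theta(\log N)$ & $\Theta(1)$\\
\hline
\end{tabular}
\caption{Worst-node mean square error for fixed $\sigma_1,\sigma_2$.}\label{tab}
\end{table}

\section{Conclusion}

For the flooding recursion (\ref{rec}) under (A1)--(A3), the best worst-node limiting error has been determined up to constants on grids of every dimension $d\ge2$ with a corner reference. It is of order $\log^3N$ in the plane and is bounded from dimension three on. The weights require knowledge of the grid size, the node positions and the link rates. Their constants are large, and no advantage is claimed for networks of moderate size. The optimal orders for nonplanar two-dimensional networks, for the error averaged over nodes, and for signed weights are not determined here.

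\appendix

\section{Proof of Theorem~\ref{th1}}

Put $x_i=\hat b_i+\beta_i/\alpha_i$. By (A2), $\hat f_i-x_i\to0$, and the bracket in (\ref{rec}) equals $x_j-x_i+\omega_{ij}+o(1)$, with $x_j$ taken at the sending time. Thus $x_i$ is a convex combination of its initial value and of the quantities $x_j+\omega_{ij}+o(1)$ from past packets.

Given the constant delays, the arrivals at $i$ from different senders form independent Poisson processes, with rates $\mu_jp_{ij}$ after a finite time. The senders $j_l$ of the packets arriving after that time are therefore i.i.d. It follows that the coefficient of each fixed term in the convex combination tends to zero. The total coefficient $y_l$ of sender $j$ obeys the scalar Robbins--Monro recursion
\[
y_l=y_{l-1}+l^{-\zeta}\gamma_{ij_l}(\mathbf 1\{j_l=j\}-y_{l-1}),
\]
so $y_l\to P_{ij}$ w.p.1.

The vector $f^*$, with $f_r^*=0$, satisfies $f_i^*=\sum_jP_{ij}(f_j^*+\omega_{ij})$. Put $\phi_i=\sum_uG(i,u)$ and $\phi_r=0$. For $i\ne r$ we have $(P\phi)_i=\phi_i-1\le\rho\phi_i$ with some $\rho<1$. Let $M(t)$ be the maximum of $|x_j-f_j^*|/\phi_j$ over $j\ne r$ and over all times up to $t$. The convex representation gives
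\[
|x_i(t)-f_i^*|/\phi_i\le(\rho+o(1))M(t)+o(1),
\]
so $M(t)$ is bounded. Since early terms have vanishing coefficients, the same representation shows that $M^*=\limsup_t\max_{i\neq r}|x_i(t)-f_i^*|/\phi_i$ satisfies $M^*\le\rho M^*$. Hence $M^*=0$.

By (A3), $E\{(f_i^*)^2\}$ lies between $\sigma_1^2$ and $\sigma_2^2$ times $\sum_uG(i,u)^2\sum_jP_{uj}^2$. Finally, $1/d_{\max}\le\sum_jP_{uj}^2\le1$.

\section{Proof of Lemma~\ref{lm1}}

In $\Mix(k)$, each value $m\le2^k$ occurs before at most four of its own moves.

(a) Suppose that $\Mix(j)$ takes at most $8\cdot2^j$ steps for all $j<k$. For $M\le2^k$, at most $M/(B_j2^j)$ values $m\le M$ have $J(m)\ge j$. One refresh and one move for each $m\le M$ therefore take at most $M(1+8\sum_j1/B_j)\le2M$ steps. It follows that $\Mix(k)$ takes at most $8\cdot2^k$ steps, which completes the induction. The same count, with the term $m=1$ accounting for the last row, gives $n\le2m_n$. The inequality $m_n\le n$ holds because a move shortens the row by at most one site.

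(b) We again use induction on $k$. By an \emph{operation} of a procedure we mean one of its own moves, or a call of $\Mix$ in one of its own refreshes. Every operation of $\Mix(k)$ preserves the mass of each chamber and maps uniform measures on chambers to uniform measures. Each chamber has width one at some moment, and its mass is uniformly spread from then on. This proves the first assertion. By positivity we also obtain the following rule, for $\Mix$ and for $\Funnel$.

\medskip\noindent
(R) If $p\le z$ on a chamber of width $m'$ between two operations, then $p\le zm'/m''$ on that chamber between any two later operations at which its width is $m''$.

\medskip
A move costs at most $\max p$. By induction, $\Refresh(m)$ and the following move cost at most $w(m)\max p$, where $w(m)=1+\sum_{j\le J(m)}16j2^j$. The definition of $J$ gives
\[
\sum_{m\le2^k,\ J(m)\ge j}\frac{2^j}m\le\frac{2k}{A_j}+\frac2{B_j}.
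\]
Using $A_j\ge jB_j$, we obtain
\begin{equation}\label{w}
4\sum_{m\le2^k}\frac{w(m)}m\le8k+4\sum_{j<k}16j\Big(\frac{2k}{A_j}+\frac2{B_j}\Big)\le8k+256k\sum_j\frac1{B_j}\le16k .
\end{equation}
If $\Mix(k)$ is entered with $p\le z$, then (R) gives $p\le z2^k/m$ when the narrower chamber has width $m$. The cost bound now follows from (\ref{w}).

\section{Proof of Lemma~\ref{lm2}}

\emph{Pieces.} The first step of the chain is a move of some innermost procedure. The rest of the funnel splits into consecutive \emph{pieces}: the remainder of that procedure, each later $\Mix$ in the same refresh, the remainder of the procedure that called this refresh, and so on. Give $\Mix(k)$ the order $k$ and $\Funnel(K)$ the order $K$. The orders of the pieces increase strictly, so there are at most $K$ pieces. Each begins with one of its own moves or at the start of one of its own refreshes.

\emph{Phases.} Cut a piece after each of its own refreshes at which $m$ is dyadic, and call the parts \emph{phases}. During a phase, $m$ varies monotonically between consecutive powers of two. The width of each chamber thus changes by a factor of at most two.

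\emph{Stages.} Suppose that $p\le2^{-i}$ at the start of a phase; this always holds with $i=0$. Let \emph{stage $i$} last until an operation $\Mix(i+1)$ of the piece is completed or the phase ends. In the first case $p\le2^{-i-1}$ by Lemma~\ref{lm1}(b), and we continue with stage $i+1$, defined in the same way.

Stage $i$ contains at most $n_i=A_{i+1}2^{i+1}$ of the piece's own moves, since every multiple of $n_i$ triggers $\Mix(i+1)$. It contains no operation $\Mix(j)$ with $j>i+1$, since refreshes proceed in increasing order. For $j\le i+1$ it contains at most $n_i/(A_j2^j)+2\le3n_i/(A_j2^j)$ operations $\Mix(j)$. By (R), $p\le2^{1-i}$ between its operations. The cost of stage $i$ is therefore at most
\begin{equation}\label{stage}
2^{1-i}n_i\Big(1+48\sum_jj/A_j\Big)\le10A_{i+1}.
\end{equation}
Only indices $i<K$ occur.

\emph{Total cost.} Divide the first phase of each piece into stages, starting the first piece with stage $0$. Let $i$ be the last stage begun in the first phase of a piece $\Mix(k)$. Its chambers always have width less than $2^{k+1}$, and they finish with width $2^k$. By (R), the next piece can start with stage $\max(i-1,0)$. The stage index thus drops by at most one per piece, and the first phases contain at most $3K$ stages in all. By (\ref{stage}) they cost at most $30KA_K$.

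Any later phase of a piece of order $k$ follows a refresh at a dyadic value $m_0\le2^k$. That refresh leaves $p\le2^{-J(m_0)}\le2B_k/m_0$. By (R), $p\le8B_k/m$ between the operations of the phase. By (\ref{w}), the later phases of the piece together cost at most $128kB_k\le128A_K$. The last row costs one. This proves the first assertion.

\emph{The first $2^h$ rows.} The piece that follows a piece of order $i$ has at least $2^i$ moves. Indeed, it is either a whole $\Mix(i+1)$, or it starts with a move at a value of $m$ divisible by $2^{i+1}$. So at most $h+2$ pieces meet the first $2^h$ rows.

A complete phase between $m=2^g$ and $m=2^{g+1}$ has at least $2^g$ steps, and each $g$ occurs at most four times in a piece. So at most $Ch$ phases of each piece meet these rows. Divide each of these phases into stages, starting with stage $0$. Since $\Mix(i)$ takes at least $2^i$ steps, only stages $i<h$ can begin within the first $2^h$ rows. The second assertion follows from (\ref{stage}).

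\section{Proof of Theorem~\ref{th2}}

Take $K=\lceil\log_2N\rceil$. We may assume that $N$ is large, since a spanning tree suffices for bounded $N$.

\emph{Transfer to the lattice.} Call a straight-line drawing of a graph \emph{separated} if its edges have length at most $C$, and any two disjoint objects, each a vertex or an edge, are at distance at least $c$. Suppose that all degrees are at most four, and magnify such a drawing by a large constant $\kappa$. The balls of radius $c\kappa/3$ around the vertices are disjoint and meet only incident edges. Outside these balls the edges are at mutual distances at least a constant times $\kappa$, and we replace them by nearby lattice paths. Inside each ball we join the at most four entry points to a central lattice point by disjoint paths. The edges thus become internally disjoint lattice paths of bounded length.

An acyclic chain on the graph is simulated by moving deterministically along these paths. If every unused grid node is within bounded distance of a used one, we direct the unused nodes along a shortest-path forest to the used ones. Apart from a bounded initial segment, each site on a path is visited with probability at most that of the state at which the path begins. Hence $V$ changes by at most a constant factor, and no cycle is created.

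\emph{Dimension two.} Let every $B_j$ equal the power of two in $[32K,64K)$. Then $A_K\le128K^2$, and Lemma~\ref{lm2} bounds the cost from every site by $CK^3$. Keep the rows $n\le N/\kappa-1$, place site $x$ of row $n$ at
\[
\big(nx/(m_n+1),\ n\big),
\]
and join the last site to the origin. By Lemma~\ref{lm1}(a), the spacing within a row lies in $[\frac12,2]$ and the arcs have bounded length. The arcs do not cross, and each site has at most two incoming and two outgoing arcs. This drawing and its mirror image in the diagonal form a separated drawing. After magnification it lies in the square and comes within bounded distance of every node. Hence $V\le CK^3$.

\emph{Dimension $d\ge3$.} Let $B_j$ be the least power of two that is at least $64j^2$. By Lemma~\ref{lm2}, any $2^h$ consecutive rows cost at most $C(h+1)^6$, uniformly in $K$ and in the initial law.

Add $d-2$ independent coordinates, each taking values in $\{1,\ldots,n\}$ on row $n$. To pass to row $n-1$, such a coordinate makes a step with matrix $I-\mathcal L/4$, where $\mathcal L$ is the Laplacian of the path, and then a shrinking move. Let $p'_n$ be its law and put $u_n=n\|p'_n\|^2$. Both steps preserve uniform laws, so by Jensen's inequality neither increases $u_n$.

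We now use Nash's argument \cite{nash}. Suppose that $u_n\ge2$, and put $v=\|p'_n\|^2$. Then $\max p'_n\ge v$ and $\min p'_n\le v/2$, so
\[
\tfrac34v^2\le\max(p'_n)^2-\min(p'_n)^2\le2v^{1/2}\|\nabla p'_n\| .
\]
Since $\mathcal L\preceq4I$, the first step lowers $v$ by at least $\frac14\|\nabla p'_n\|^2\ge cv^3$. Therefore $u_{n-1}^{-2}\ge u_n^{-2}+c/n^2$. Let the chain start on row $n_0$. Either $u_n<2$, or this inequality applies to each of the $\min(n,n_0-n)$ steps preceding row $n$. In both cases
\[
\|p'_n\|^2\le C\min(n,\,n_0-n+1)^{-1/2}.
\]
The rows on which this minimum lies in $[2^h,2^{h+1})$ are covered by two intervals of length $2^h$. Squared norms of product laws multiply, so the product chain has total cost at most $C\sum_{h\ge0}2^{-h/2}(h+1)^6\le C$.

Give the state $(x,y_1,\ldots,y_{d-2})$ of row $n\le N/\kappa-1$ the nominal position
\[
\big(nx/(m_n+1),\ ny_1/(n+1),\ \ldots,\ ny_{d-2}/(n+1),\ n\big).
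\]
Fill the cube with $d$ such pyramids by permuting the coordinates, and merge their last sites into one arc to the origin. Replace each state by a binary merging tree followed by a binary splitting tree. This reduces the degrees to three and changes the cost by a constant factor.

Place the vertices one at a time, starting with the origin. Put each within $1/10$ of its nominal position, and at distance at least $c$ from the affine span of any three or fewer nearby earlier vertices. This is possible because there are boundedly many such spans, each of dimension at most $2<d$. Any four nearby vertices then span a simplex whose volume is bounded below. The drawing is thus separated, and $V\le C$.

\section{Proof of Lemma~\ref{lm3}}

We adapt the usual sampling proof of the crossing lemma. We use the Hanani--Tutte theorem \cite{tutte}: a graph is planar if it has a plane drawing in which every two nonadjacent edges cross an even number of times.

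Let $Q'$ be the restriction of $Q$ to the walks that violate the conclusion. Let $q$ be its mass, which we may assume positive, and let $\chi$ be the $Q'\otimes Q'$-mass of the pairs that meet. Then $\chi\le q\lambda\theta^2/81$. Summing the hypothesis gives $\lambda q\le1$.

Sample $a_1,\ldots,a_n$ from $\nu_1$ and $b_1,\ldots,b_n$ from $\nu_2$, all independently. Given these, assign to each pair $(i,j)$ independently a walk $\pi$ from $a_i$ to $b_j$ with probability $\lambda Q'(\pi)/(\nu_1(a_i)\nu_2(b_j))$, and no walk with the remaining probability. This defines a simple bipartite graph on $2n$ labeled vertices. Unconditionally, $(i,j)$ carries $\pi$ with probability $\lambda Q'(\pi)$, and any two nonadjacent pairs are independent.

Delete one edge from every pair of nonadjacent edges whose walks meet. A small perturbation of the remaining walks is a drawing in which nonadjacent edges are disjoint. The remaining graph is therefore planar, and being bipartite it has at most $4n$ edges. Taking expectations gives
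\[
n^2\lambda q-\tfrac12n^4\lambda^2\chi\le4n .
\]
With $n=\lceil8/(\lambda q)\rceil\le9/(\lambda q)$ we obtain $\chi\ge q/(n^2\lambda)\ge\lambda q^3/81$. Hence $q\le\theta$.

\section{Proof of Lemma~\ref{lm4}}

Fix a dyadic $L\ge2^{k+4\Delta}$, an $L$-remote law $\nu$, and a set $\mathcal S$ with $\nu R_L(\mathcal S)\ge q+6\theta$. Put
\[
W=\|\nu G_L\|^2,\quad T_0=2^k,\quad\ell=2^{k+\Delta},\quad\mathcal T=\{2^j:k+2\Delta\le j<k+3\Delta\}.
\]
For $T\in\mathcal T$ we have $T/\ell\ge2^\Delta$ and $2T/L\le2^{-\Delta}\le\min(\theta,\frac1{32})$.

Let $X$ and $Y$ be independent copies of the chain with initial law $\nu$. Time intervals below consist of integers. Before time $8L$ both chains stay at distance greater than $8L$ from $r$. Thus $H(k,q,D)$ applies, at all scales between $T_0$ and $L/2$, to laws supported on the nodes they can reach by then.

Step~1 bounds the number of certain intersections of $X$ and $Y$ in terms of $W$. Steps~2 and~3 produce pairs of intersections about $T$ steps apart, for $T\in\mathcal T$. Step~4 compares the two counts.

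\subsection*{Step 1: Contacts}

Declare each step $t\to t+1$, $t\ge L$, of each chain a \emph{cut} with probability $1/\ell$, independently of everything else. The cuts divide the times $t\ge L$ of each chain into \emph{blocks}. The loop erasure of a finite walk starts at its first node, and from each node proceeds along the step taken after the last visit to that node.

Consider a block of $X$ and a block of $Y$ such that $Y$, during its block, visits the loop erasure of the block of $X$. Take the first node of the loop erasure, in its own order, that is so visited. Let $s$ and $t$ be the last visits of $X$ and $Y$ to this node within the two blocks. Call $(s,t)$ a \emph{contact}, and let $\mathcal I$ be the set of contacts in $[L,3L)^2$. We claim that
\begin{equation}\label{contacts}
E|\mathcal I|\le CW/(D\Delta).
\end{equation}

Fix $s,t$ and condition on the paths and cuts of $X$ up to time $s$ and of $Y$ up to time $t$. Let $\Lambda$ be the loop erasure of the current block of $X$ up to time $s$. Then $(s,t)$ is a contact exactly when the following conditions hold:
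\begin{itemize}
\item $X_s=Y_t$, and the current block of $Y$ has so far avoided $\Lambda\setminus\{X_s\}$;
\item $X$ avoids $\Lambda$ at all later times of its current block;
\item $Y$ avoids $\Lambda$ at all later times of its current block.
\end{itemize}
The first condition concerns the past. The other two impose the same condition on two independent futures with the same law. Hence, given the past and given that $(s,t)$ is a contact, the paths $(X_{s+n})_{n\geq 0}$ and $(Y_{t+n})_{n\geq 0}$ are independent and identically distributed. Their common law need not be that of the chain.

Partition $\mathbb Z^2$ into squares $F$ of side $T_0$. Call a pair of times \emph{close} if $X$ and $Y$ are in the same square at these times. For each of the $\Delta$ dyadic values $n\in[T_0,\ell)$, the positions between $n$ and $2n-1$ steps after a contact lie in a fixed collection of at most $36(n/T_0)^2$ squares. By the Cauchy--Schwarz inequality, they produce at least $T_0^2/36$ close pairs in conditional expectation.

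A given close pair $(s',t')$ is produced at most once for each pair of blocks meeting $(s'-\ell,s']$ and $(t'-\ell,t']$. The number of such pairs of blocks is independent of the paths and has mean at most four. With $m=\sum_{t=L}^{4L-1}\nu P^t$, we conclude that
\[
\Delta T_0^2\,E|\mathcal I|/36\le4\sum_Fm(F)^2 .
\]
Now apply $H(k,q,D)$ at scale $T_0$ to each law $m|_F/m(F)$ with $m(F)>0$, taking as the set the nodes in the concentric square of side $5T_0$. Since all the vectors are nonnegative, and $mG_{T_0}\le7T_0\,\nu G_L$,
\[
\frac D{25}\sum_Fm(F)^2\le\sum_F\|m|_FG_{T_0}\|^2\le\|mG_{T_0}\|^2\le49T_0^2W .
\]
The last two displays prove (\ref{contacts}).

\subsection*{Step 2: Regularity at Most Scales}

Let $t$ be uniform on $[L,3L)$ and let $n_T$ be uniform on $[T,2T)$, independently of each other and of $X$. For dyadic $T\le L/16$ define
\[
Z_T=\log R_T(X_{t-n_T},X_t),\qquad M_T=\min_{0\le n\le4T}\log S_T(X_{t-n},X_t).
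\]
We claim that
\begin{equation}\label{reg}
\frac1\Delta\sum_{T\in\mathcal T}E(Z_T-M_T)^+\le C .
\end{equation}

The law of $(t-n_T,n_T)$ is at most $\frac32$ times the product of the uniform laws on $[0,3L)$ and $[T,2T)$. So the mean of a nonnegative function of $X[t-n_T,t]$ is at most $\frac32$ times its largest mean for a chain run for $n_T$ steps from a node $x$ reachable before time $3L$. For such $x$, the law $R_T(x,\cdot)$ has at most $16T^2$ atoms and squared norm at most $V/T^2$. Also $M_T\le\log S_T(X_{t-n_T},X_t)$, and $S_T$ is stochastic. Therefore
\begin{equation}\label{exp}
Ee^{Z_T}\le\tfrac32V/T^2,\qquad Ee^{-Z_T}\le24T^2,\qquad Ee^{M_T-Z_T}\le\tfrac32 .
\end{equation}

Next, let $T\in\mathcal T$ and start the chain at $x$. Fix a node $u$ and $y>0$, and let $s_u$ be the first time $s$ at which $S_T(X_s,u)<e^{-y}R_{4T}(x,u)$. By the strong Markov property, the expected number of visits to $u$ during $[s_u,s_u+8T)$ is at most $8Te^{-y}R_{4T}(x,u)$. Hence
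\[
\Pr\{s_u\le n_{4T},\ X_{n_{4T}}=u\}\le2e^{-y}R_{4T}(x,u).
\]
Summing over $u$, and using $n_{4T}\ge4T$ and the domination above, we get $\Pr\{Z_{4T}-M_T>y\}\le3e^{-y}$. Together with (\ref{exp}), this yields
\begin{align*}
E(Z_T-M_T)^+&\le EZ_T-EZ_{4T}+E(Z_{4T}-M_T)^++E(M_T-Z_T)^+\\
&\le EZ_T-EZ_{4T}+5 .
\end{align*}
By (\ref{exp}) and Jensen's inequality, $-\log24\le EZ_T+2\log T\le\log(\frac32V)$. The sum over $T\in\mathcal T$ therefore telescopes to at most $C\Delta+2\log(36V)$. Since $2^\Delta\ge2V$, this proves (\ref{reg}).

\subsection*{Step 3: Double Intersections Are Frequent}

Choose $T$ uniformly in $\mathcal T$. Given $T$, choose $t_0$ and $t'$ uniformly in $[L,2L)$, and choose $t_1-t_0$, $t_2-t_1$, $t_3-t_2$ uniformly in $[T,2T)$. These choices are independent of one another, and of the chains and cuts. Write $x_i=X_{t_i}$.

Let $\pi_1$ be the walk $X[t_0,t_1]$, with every block that contains neither endpoint of the time interval replaced by its loop erasure. Define $\pi_2$ from $X[t_2,t_3]$ in the same way. Given $T$ and the past up to its starting node $a$, each of these walks has the same law, denoted by $\Pi(a,\cdot)$. Its last node has law $R_T(a,\cdot)$.

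Put
\[
\bar W=\frac{3V}{\theta\Delta},\qquad y_T=\frac{\bar W}{DT^2},\qquad\lambda_T=\frac1{y_T|\mathcal S|},\qquad\epsilon=e^{-C_1/\theta},
\]
where $C_1$ is a large absolute constant. We consider five events.

\medskip
(a) $x_1\in\mathcal S$. The law of $x_0$ is $\nu R_L$, and the laws of $t_0$ and $t_1$ differ by at most $2T/L\le\theta$ in total variation. So (a) has probability at least $q+5\theta$.

\medskip
(b) $R_T(x_0,x_1)\le y_T$. Each time belongs to at most three of the intervals $[T,8T)$, so $\sum_{T\in\mathcal T}\|G_T(x_0,\cdot)\|^2\le3V$. Thus $\|G_T(x_0,\cdot)\|^2\le\bar W$ except with probability at most $\theta$. When this bound holds, the set $\{u:R_T(x_0,u)>y_T\}$, which has fewer than $1/y_T$ elements, has $R_T(x_0,\cdot)$-mass less than $q$. Otherwise $H(k,q,D)$ would give $\|G_T(x_0,\cdot)\|^2>DT^2y_T=\bar W$. So (b) fails with probability at most $q+\theta$.

\medskip
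(c) $Q_1\{\pi:\pi\text{ meets }\pi_1\}\ge\lambda_T\theta^2/81$, where $Q_1$ is the law of $\pi_1$ given $T$, restricted to (a) and (b) without normalization. We have
\[
\lambda_TQ_1(a,b)\le\nu R_L(a)\,\mathbf 1_{\mathcal S}(b)/|\mathcal S| .
\]
By Lemma~\ref{lm3}, the probability that (a) and (b) hold and (c) fails is at most $\theta$.

\medskip
(d) $S_T(x,x_2)\ge\epsilon R_T(x_1,x_2)$ for every node $x$ of $X[t_0,t_1]$, and $S_T(x_1,x_3)\ge\epsilon R_T(x_2,x_3)$. Since $t_2-t_0<4T$ and $t_3-t_1<4T$, these inequalities follow from $Z_T-M_T\le C_1/\theta$, with $(t,n_T)$ replaced by $(t_2,t_2-t_1)$ and by $(t_3,t_3-t_2)$. Given $T$, the law of each of these pairs is at most twice that of $(t,n_T)$. By (\ref{reg}) and Markov's inequality, (d) fails with probability at most $\theta$ if $C_1$ is large enough.

\medskip
(e) $Q_2\{\pi:\pi\text{ meets }\pi_2\}\ge\epsilon\theta^2/81$, where $Q_2$ is the conditional law of $\pi_2$ given $T,t_0,t_1$ and the past up to $t_1$, restricted to (d) without normalization. The second part of (d) gives
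\[
\epsilon Q_2(a,b)\le R_T(x_1,a)S_T(x_1,b).
\]
By Lemma~\ref{lm3}, the probability that (d) holds and (e) fails is at most $\theta$.

\medskip
All five events therefore hold together with probability at least $\theta$. Fix $T,t_0,\ldots,t_3$, and a path $X$ with its cuts, for which they hold.

Using auxiliary randomness, one can extract from $Y[t',t'+2T)$ a walk whose law dominates $Q_1$. By (c), $Y[t',t'+2T)$ visits $\pi_1$ with probability at least $\lambda_T\theta^2/81$. Its first such visit is at a node $x$ of $X[t_0,t_1]$, and the chain starts afresh there. From its next $10T$ steps one can extract a walk with law $S_T(x,a)\Pi(a,\pi)$. By the first part of (d), this law dominates $\epsilon Q_2$. By (e), $Y$ visits $\pi_2$ during these steps with probability at least $\epsilon^2\theta^2/81$.

Let $\mathcal A$ be the event that $Y[t',t'+12T)$ meets both $\pi_1$ and $\pi_2$. The quantity $\lambda_TL^2/T^2=DL^2/(\bar W|\mathcal S|)$ does not depend on $T$. Consequently,
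\begin{equation}\label{lower}
\sum_{T\in\mathcal T}\frac{L^2}{T^2}\Pr\{\mathcal A\mid T\}\ge\Delta\,\theta\,\frac{\epsilon^2\theta^4}{81^2}\,\frac{DL^2}{\bar W|\mathcal S|}
\ge c\,\epsilon^2\theta^6\,\frac{\Delta^2DL^2}{V|\mathcal S|}.
\end{equation}

\subsection*{Step 4: Double Intersections Require Many Contacts}

Let $\mathcal B$ be the event that $X_s=Y_t$ for some $t\in[t',t'+12T)$ and some $s\in[L,3L)$ in the same block as one of $t_0,\ldots,t_3$. The block containing a given time has mean length at most $2\ell$. Each of $t_0,\ldots,t_3,t'$ takes any given value with probability at most $1/L$. By independence,
\[
\Pr\{\mathcal B\mid T\}\le\frac{8\ell}L\cdot\frac{12T}L\sum_{s,t\in[L,3L)}\Pr\{X_s=Y_t\}\le\frac{96\,\ell TW}{L^2}.
\]
Thus $\mathcal B$ contributes at most $C2^{-\Delta}W\le CW/(D\Delta)$ to the left side of (\ref{lower}).

On $\mathcal A\setminus\mathcal B$, the walk $Y[t',t'+12T)$ meets the loop erasure of a block inside $[t_0,t_1]$ and that of a block inside $[t_2,t_3]$. This event does not involve the cuts of $Y$. With conditional probability at least $1-2e^{-T/\ell}\ge\frac12$, all blocks of $Y$ that meet $[t',t'+12T)$ lie in $[t'-T,t'+13T)$. Then $\mathcal I$ contains two points at distance at least $T$ from each other, both within distance $13T$ of $(t_0,t')$.

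Let $\mathcal U_T$ be the set of points of $\mathbb Z^2$ that have two such points of $\mathcal I$ within distance $13T$. Since $(t_0,t')$ is uniform on $L^2$ points and independent of $\mathcal I$,
\[
\Pr\{\mathcal A\setminus\mathcal B\mid T\}\le2E|\mathcal U_T|/L^2 .
\]

We next show that $\sum_T|\mathcal U_T|/T^2\le C|\mathcal I|$ for every finite set $\mathcal I$. List its points as $z_1,z_2,\ldots$, choosing $z_n$ to maximize the distance $\rho_n$ from the earlier points, with $\rho_1=\infty$. Every point of $\mathcal I$ is within $T/3$ of some $z_n$ with $\rho_n\ge T/3$. A point of $\mathcal U_T$ therefore has two distinct such points $z_n$ within distance $14T$. The later of the two satisfies $T/3\le\rho_n\le28T$. Each $n$ satisfies these inequalities for at most seven dyadic $T$, and for each of them it accounts for at most $CT^2$ points of $\mathcal U_T$. This proves the assertion.

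By (\ref{contacts}), the left side of (\ref{lower}) is thus at most $CW/(D\Delta)$. Hence
\[
W\ge c\,\epsilon^2\theta^6\,\frac{\Delta^3D^2}V\,\frac{L^2}{|\mathcal S|}\ge e^{-C_0/\theta}\,\frac{\Delta^3D^2}V\,\frac{L^2}{|\mathcal S|}
\]
for a sufficiently large absolute constant $C_0$.

\section{Proof of Theorem~\ref{th3}}

For $m\ge0$ put
\[
\theta_m=\frac1{24(m+1)^2},\qquad q_m=\frac12+6\sum_{i<m}\theta_i<1,\qquad D_m=\frac14e^{m^3}.
\]
Let $M$ be the least index with $D_M>16V$, so that $M\le C\log^{1/3}(2V)$. For $m<M$ let
\[
\Delta_m=\Big\lceil\big(Ve^{C_0/\theta_m}D_{m+1}/D_m^2\big)^{1/3}+C_2\log(2V)\Big\rceil,\qquad k_{m+1}=k_m+4\Delta_m,
\]
with $k_0=0$. If the absolute constant $C_2$ is large enough, $\Delta_m$ satisfies the conditions of Lemma~\ref{lm4}. Starting from $H(0,\frac12,\frac14)$, that lemma gives $H(k_m,q_m,D_m)$ for all $m\le M$.

The numbers
\[
e^{C_0/\theta_m}D_{m+1}/D_m^2=4\exp\{24C_0(m+1)^2+(m+1)^3-2m^3\}
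\]
have summable cube roots. Therefore $k_M\le CV^{1/3}+C\log^{4/3}(2V)\le CV^{1/3}$.

Put $L=2^{k_M}$, and suppose that some node $x$ is at distance greater than $16L$ from $r$. Apply $H(k_M,q_M,D_M)$ to the point mass at $x$ and to the support of $R_L(x,\cdot)$, which has at most $16L^2$ nodes. This gives
\[
V\ge\|G_L(x,\cdot)\|^2\ge D_M/16>V,
\]
a contradiction. Hence $N\le16L$. Since $V\ge1$, it follows that $\log N\le CV^{1/3}$.

\end{document}
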